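# The Price of Scalarization Bias: Minimax Rates for Constrained Multi-Objective Average-Reward RL Beyond Ergodicity and Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-objective reinforcement learning (RL), an agent maximizes a concave utility $f$ of its long-run average rewards, often under safety constraints. Evaluating $f$ at estimated averages introduces bias. Multilevel Monte Carlo (MLMC) is known to control this bias for smooth utilities and finite-dimensional policies in ergodic Markov decision processes (MDPs). We determine what the bias costs without these three restrictions.

We consider multichain MDPs, in which utility and constraints apply to the averages that each trajectory realizes. Suppose that $\nabla f$ has modulus of continuity $\omega$, and that the occupancy ratio of the target policy lies in a class with fat-shattering dimension at most $D(\delta)$. For bounded mixing time and coverage, the minimax error after $T$ samples is, up to logarithms,
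$$\sup_{0<\delta\le1}\ \min\{\delta,e_\delta\}\;\omega\big(\max\{\delta,e_\delta\}\big),\qquad e_\delta=\sqrt{D(\delta)/T}.$$
The upper bound needs neither a critic nor knowledge of the mixing time. Parametric classes admit the rate $\tilde{\mathcal O}(1/\sqrt T)$ for all Lipschitz concave objectives and constraints. For norm-bounded classes, that rate requires a Lipschitz gradient, and max-min fairness or one linear constraint slows it to $\tilde\Theta(T^{-1/4})$.

## 1 Introduction

A scheduler or recommender that serves a user for a long time is judged by several long-run averages, such as throughput, delay and energy. Write $J$ for the vector of these averages. A common formulation maximizes $f(J)$ subject to $g(J)\ge0$, with $f$ and $g$ concave.

The learner sees only estimates of $J$, and a nonlinear function of an unbiased estimate is biased. Suppressing this bias with large batches costs $\epsilon^{-4}$ samples [3]. Ganesh and Aggarwal [2] reduced the cost to $\epsilon^{-2}$ with MLMC. Naskar, Ganesh and Aggarwal [1] then obtained the rate $\tilde{\mathcal O}(1/\sqrt T)$ for constrained average-reward problems with unknown mixing time.

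| Work | Dynamics | Scalarization | Function class | Constraint | Rate |
|---|---|---|---|---|---|
| [4] | ergodic | Lipschitz | tabular | time average | $T^{-1/2}$ |
| [2] | discounted | smooth | parametric | none | $T^{-1/2}$ |
| [1] | ergodic | smooth | parametric | average over iterates | $T^{-1/2}$ |
| **This work** | **multichain** | **any modulus** | **arbitrary** | **per trajectory** | **(4), with matching lower bound** |

*Table 1: Guarantees for concave scalarization, without logarithms and approximation errors. The works use different approximation assumptions (Remark 5).*

These results suggest that scalarization has no statistical cost, but they rest on three restrictions.

1. Smoothness excludes max-min fairness and exact penalties.
2. Ergodicity makes all trajectories realize the same averages. This excludes irreversible decisions and populations of different users.
3. A uniformly non-degenerate Fisher matrix with bounded scores limits the dimension, which excludes kernel and overparametrized models.

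We remove these restrictions and find that the bias can have a polynomial cost that no estimator avoids. Our contributions are as follows.

- **The minimax rate.** Theorems 1 and 2 match, up to logarithms, for every complexity profile $D$ and every modulus $\omega$.
- **Square-root rates without smoothness or ergodicity.** For classes of pseudo-dimension $d$, the rate is $\tilde{\mathcal O}(\sqrt{d/T})$ for all Lipschitz concave $f$ and $g$. The output is one stationary policy, and violations cannot cancel across iterates or trajectories.
- **A sharp threshold.** If $D(\delta)\asymp\delta^{-p}$ and $\nabla f$ is $\kappa$-Hölder, scalarization is as easy as single-objective RL exactly when $\kappa\ge\min\{p/2,2/p\}$. At $p=2$, the smoothness assumed in [1, 2] cannot be weakened in our setting.
- **An efficient method in the critical case.** For norm-bounded linear classes, stochastic gradient ascent with a suitably truncated MLMC estimator is minimax optimal.

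## 2 Related works

**Concave scalarized RL.** Besides [1–4], function approximation for concave utilities is studied in [5, 6]. These works apply the utility to a single vector of expected returns. If a mixture of policies is an acceptable output, Fenchel duality replaces the estimate of $\nabla f$ by one dual vector [7]. In our setting, every recurrent class would need its own dual vector.

**Multichain MDPs.** Sample-path constraints go back to Ross and Varadhan [8]. Santos, Sardinha and Melo [9] show that expected utility and utility of the expectation can differ in multichain models. Lee and Ryu [10] analyze multichain policy gradients for a scalar reward.

**Conditional stochastic optimization.** Our objective is a nested expectation. For convex problems of this form with a Lipschitz outer function, plug-in methods use $\epsilon^{-4}$ samples [11], and MLMC achieves $\epsilon^{-2}$ under smoothness [12]. The lower bounds in [11] concern a prescribed biased oracle. Ours apply to every use of the samples.

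**Techniques.** We borrow several tools: policies obtained by normalizing an approximate occupancy measure [13], randomized MLMC [15, 16], trees of exponential-weights learners [17], and the double-sample and Assouad arguments of statistical learning. Realizability of a single occupancy ratio appears in [14], together with a value-function assumption. The new ingredient is to give each scale of the tree its own MLMC truncation, and to show that the resulting rate is optimal.

## 3 Problem setup

We consider a finite MDP with states $\mathcal S$, actions $\mathcal A$, kernel $P$ and initial law $\rho$. Each step returns a random vector $r_t\in[0,1]^M$ whose law depends only on $(s_t,a_t)$. Constraint costs are among its coordinates. As in [1], the learner may take a step or restart from $\rho$, and each step is one sample. We write $\|\cdot\|$ for the maximum norm of vectors and functions.

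**Assumption 1 (Multichain structure).** There are an unknown integer $\tau\ge1$ and an unknown partition $\mathcal S=\mathcal S_0\cup\bigcup_z\mathcal S_z$, with each $\mathcal S_z$ closed under all actions. For every stationary policy $\pi$:

- $P_\pi^\tau(s,\mathcal S_0)\le1/2$ for all $s$;
- $\mathrm{TV}\big(P_\pi^\tau(s,\cdot),P_\pi^\tau(s',\cdot)\big)\le1/2$ whenever $s$ and $s'$ lie in the same $\mathcal S_z$.

Let $q^\pi(z)$ be the probability of entering $\mathcal S_z$. Let $\nu_z^\pi$ be the stationary state-action law there, and $J_z^\pi$ its mean reward. The limit $J_\infty=\lim_n\frac1n\sum_{t<n}r_t$ exists almost surely, and the objective is
$$F(\pi)=\mathbb E_\pi f(J_\infty)=\sum_zq^\pi(z)f(J_z^\pi).\tag{1}$$

**Remark 1.** An ergodic MDP has $\mathcal S_0=\emptyset$ and one class, and then (1) is the objective of [1]. In general, the policy controls both which class is entered and the motion inside it.

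**Assumption 2 (Scalarization).** The function $f:\mathbb R^M\to\mathbb R$ is concave and has a supergradient selection satisfying
$$\|\nabla f(x)\|_1\le1,\qquad\|\nabla f(x)-\nabla f(y)\|_1\le2\,\omega(\|x-y\|)\quad(x\ne y).$$
Here $\omega>0$ is nondecreasing, $\omega(t)/t$ is nonincreasing, and $\omega(t)=1$ for $t\ge1$.

Every 1-Lipschitz concave function satisfies this with $\omega\equiv1$. The Hölder case is $\omega(t)=\min\{1,t^\kappa\}$, and $\kappa=1$ is the smooth case. Adding a constant changes no gap, so the algorithm takes $f(0)=0$. Define
$$\Psi(a,b)=\min\{a\,\omega(b),\,b\,\omega(a)\}=\min\{a,b\}\,\omega(\max\{a,b\}),$$
with $\Psi=0$ if $ab=0$. We use the following properties without comment:

- $\Psi$ is symmetric and nondecreasing, and $\Psi(a,b)/b$ is nonincreasing in $b$;
- $\Psi(a,b)\ge ab$ for $a,b\le1$, and $\Psi(a,b)=a$ for $a\le1\le b$.

**Policy class.** Fix a reference policy $\pi_0$, and mark its quantities with a superscript $0$. A weight function $w:\mathcal S\times\mathcal A\to[0,1]$ defines the policy
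$$\pi_w(a|s)\propto\pi_0(a|s)\,w(s,a),$$
with $\pi_w=\pi_0$ wherever the normalizer vanishes. The learner is given a class $\mathcal W$ of weight functions, which need not be convex.

The class *$\delta$-shatters* points $x_1,\dots,x_m$ if there are numbers $c_i$ such that, for each $v\in\{\pm1\}^m$, some $w\in\mathcal W$ has $v_i(w(x_i)-c_i)\ge\delta$ for all $i$.

**Assumption 3 (Complexity).** For each $\delta\in(0,1]$, the class $\mathcal W$ $\delta$-shatters at most $D(\delta)$ points, where $D:(0,1]\to\{1,2,\dots\}$ is nonincreasing.

Define the occupancy $\mu^\pi(s,a)$ as the expected number of visits to $(s,a)$ if $s\in\mathcal S_0$, and as $q^\pi(z)\nu_z^\pi(s,a)$ if $s\in\mathcal S_z$. For a stationary comparator $\pi^*$ and a coverage constant $W\ge1$, put
$$\varepsilon_{\rm bias}=\inf_{w\in\mathcal W}\big\|\mu^{\pi^*}-W\,w\,\mu^0\big\|_1 .$$

**Remark 2.** This error concerns one policy only. It vanishes for the tabular class with uniform $\pi_0$ and $W=\max\mu^{\pi^*}/\mu^0$. If actions do not affect transitions, as in opportunistic scheduling, then $\mu^\pi/\mu^0=\pi/\pi_0$. In that case any policy class can serve as $\mathcal W$, and each of its members has zero error with uniform $\pi_0$ and $W=|\mathcal A|$.

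## 4 Algorithm

Fix $T\ge4$ and $\ell=\lceil\log_2T\rceil$. We make one run for each block length $H\in\{2,4,\dots,2^\ell\}$, with $K=\lceil T/H\rceil$ rounds per run. Appendix A gives pseudocode.

**Concave model.** For a stationary $\pi$ and $s\notin\mathcal S_0$, define the vector advantage
$$A^\pi(s,a)=\sum_{t\ge0}\big(\mathbb E_\pi[r_t\mid s_0=s,a_0=a]-\mathbb E_\pi[r_t\mid s_0=s]\big).$$
Let $U^\pi(s)=\mathbb E_\pi[f(J_\infty)\mid s_0=s]$ and $\Gamma^\pi(s,a)=\sum_{s'}P(s'|s,a)U^\pi(s')-U^\pi(s)$. Note that $\Gamma^\pi$ vanishes outside $\mathcal S_0$. A round with policy $\pi$ estimates increments of
$$\Phi^\pi(w)=\sum_zq^0(z)\big[f(y_z(w))-f(J_z^\pi)\big]+\frac1{2H}\sum_{s,a}\mu^0w\,\Gamma^\pi,\qquad y_z(w)=J_z^\pi+\frac{\mathbb E_{\nu_z^0}[wA^\pi]}{2H}.\tag{2}$$

**MLMC-based estimation.** Draw an independent level $Q\in\{0,\dots,\ell\}$ with $\mathbb P(Q\ge j)=2^{-j}$. For a random sequence $(Z_n)$ and $L\le\ell$, set
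$$\mathrm{ML}_L(Z)=Z_1+\sum_{j=1}^{\min\{Q,L\}}2^j\,(Z_{2^j}-Z_{2^{j-1}}).$$
This needs only the first $2^Q$ terms, and $\mathbb E2^Q\le\ell+1$. We use three primitives.

- A *probe* at state $s$ draws $a\sim\pi_0(\cdot|s)$ and a fair sign $\xi$. It executes $a$ if $\xi=1$, and a fresh action from $\pi(\cdot|s)$ otherwise.
- A *block* follows $\pi_0$ for $H$ steps, makes a probe $(s,a,\xi)$, and follows $\pi$ for $H-1$ steps. Let $\bar R$ be the average of the last $H$ rewards, and $X$ the final reward. The block returns the function $Y(w)=X+\xi\bar R\,w(s,a)$.
- A *utility estimate* $\hat U_h$ follows $\pi$ and records every $h$-th reward. It returns $\mathrm{ML}_\ell\big((f(\bar r_n))_n\big)$, where $\bar r_n$ averages the first $n$ records.

Each round uses two trajectories started from $\rho$. The first follows $\pi_0$ for $H$ steps and then runs $2^Q$ consecutive blocks. Let $\bar Y_n$ be the average of the first $n$ blocks. The second follows $\pi_0$ for a uniform number of steps in $\{0,\dots,H-1\}$, makes a probe $(s',a',\xi')$, and then computes $\hat U_H$. For every $L$ and $w$, put
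$$\hat\Phi_L(w)=\mathrm{ML}_L\big((f(\bar Y_n(w)))_n\big)+\xi'\,\hat U_H\,w(s',a').\tag{3}$$

**Chained aggregation.** Before the rounds, draw $K$ independent *pilot* pairs. Each is the pair $(s_t,a_t)$ of a fresh $\pi_0$-trajectory, where $t=2H$ with probability $1/2$ and is otherwise uniform on $\{0,\dots,H-1\}$. Call their law $\bar\mu$.

For $i=1,\dots,\ell$, let $\delta_i=2^{-i}$. Let $\mathcal V_i\subseteq\mathcal W$ be a smallest $\delta_i$-net in the maximum norm on the pilot pairs. Set
$$\Lambda_i=1+\ln|\mathcal V_i|,\quad L_i=\max\{0,\lfloor\log_2(K/\Lambda_i)\rfloor\},\quad\sigma_i=2^{-L_i/2},\quad\eta_i=\frac{\sigma_i^2}{\Psi(\delta_i,\sigma_i)}.$$

Form the tree whose nodes at depth $i$ are the tuples in $\mathcal V_1\times\dots\times\mathcal V_i$. Each node has an *anchor* function, and the root's anchor is $1/2$. If the parent of $(v_1,\dots,v_i)$ has anchor $u$, the node's anchor is the pointwise projection of $v_i$ onto $[u-9\delta_i,u+9\delta_i]$. All anchors take values in $[0,1]$.

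A leaf always outputs its anchor. An internal node $b$ at depth $i-1$ keeps a distribution $p_k$ over its children, initially uniform, and outputs $w_k^b=\sum_cp_k(c)w_k^c$. Round $k$ uses the policy $\pi_k=\pi_{w_k}$, where $w_k$ is the root's output. The node then updates
$$p_{k+1}(c)\propto p_k(c)\,e^{G_k(c)},\qquad G_k(c)=\mathrm{clip}_{[-1,1]}\Big(\eta_i\big[\hat\Phi_{L_i}(w_k^c)-\hat\Phi_{L_i}(w_k^b)\big]\Big).$$

**Selecting the block length.** Score each run by averaging $T$ independent copies of $\hat U_1$. Each copy starts from $\rho$ and uses a uniformly drawn iterate of that run. Return a uniformly drawn iterate $\hat\pi$ of the run with the best score.

## 5 Main results

Define
$$\mathcal R_\omega(T)=\sup_{0<\delta\le1}\Psi\Big(\delta,\sqrt{D(\delta)/T}\Big)\ \ge\ T^{-1/2}.\tag{4}$$
We write $\mathcal R_{\rm sm}$ for the smooth case $\omega(t)=\min\{1,t\}$ and $\mathcal R_{\rm Lip}$ for $\omega\equiv1$. The symbols $\tilde{\mathcal O}$ and $\lesssim$ hide only universal constants and fixed powers of $\ln(2MT)$.

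**Theorem 1 (Global convergence).** *Under Assumptions 1–3, the algorithm uses $\mathcal O(T\log^2T)$ samples in expectation. For every stationary $\pi^*$ and every $W\ge1$,*
$$F(\pi^*)-\mathbb EF(\hat\pi)\ \le\ \mathcal E_\omega:=\tilde{\mathcal O}\big(W\tau^{3/2}\,\mathcal R_\omega(T)\big)+4\tau\,\varepsilon_{\rm bias}.$$
*The algorithm does not use $\tau$, $W$, $D$ or the partition of $\mathcal S$.*

For a constraint $g$, let $V(\pi)=\mathbb E_\pi\max\{0,-g(J_\infty)\}$ be the expected violation. Several constraints can be combined by taking their minimum.

**Corollary 1 (Constraint violation).** *Let Assumptions 1 and 3 hold, and let $f$ and $g$ be concave and 1-Lipschitz. Suppose that for some $\beta\in(0,1]$, every class $z$ has a stationary policy with $g(J_z^\pi)\ge\beta$. Let $\pi^*$ maximize $F$ among stationary policies with $V(\pi)=0$. Run the algorithm on the utility $\frac\beta3f+\frac23\min\{g,0\}$ with $\omega\equiv1$. Then*
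$$\mathbb E\big[F(\pi^*)-F(\hat\pi)\big]_+\le3\mathcal E_{\rm Lip}/\beta,\qquad\mathbb EV(\hat\pi)\le3\mathcal E_{\rm Lip}.$$

**Theorem 2 (Lower bound).** *There is a universal $c>0$ with the following property. For every $\omega$, $D$ and $T$, there are $f$, $\pi_0$, $\mathcal W$ and a finite family of two-action MDPs satisfying Assumptions 1–3 with $\tau=1$ and $M\le2$. Each member has a comparator $\pi^*$ with $W=2$ and $\varepsilon_{\rm bias}=0$. If a learner uses at most $T$ expected samples on each member and returns any stationary policy $\hat\pi$, then on some member*
$$F(\pi^*)-\mathbb EF(\hat\pi)\ge c\,\mathcal R_\omega(T).$$
*There are also such families, with $\pi^*$ optimal, for each of the following claims.*

*(a) For $f(x)=x$, the gap is at least $c\,\mathcal R_{\rm sm}(T)$.*

*(b) For $f(x)=\min\{x_1,x_2\}$, the gap is at least $c\,\mathcal R_{\rm Lip}(T)$.*

*(c) For $f(x)=x$ under the constraint $g(x)=\frac12-x$, with $\beta=\frac1{10}$, the gap plus $2\,\mathbb EV(\hat\pi)$ is at least $c\,\mathcal R_{\rm Lip}(T)$.*

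**Remark 3 (Rates).** Evaluating (4) gives the following orders, for $d\le T$.

| Class | Linear or smooth $f$ | $\kappa$-Hölder gradient | Max-min or constrained |
|---|---|---|---|
| pseudo-dimension $d$ | $\sqrt{d/T}$ | $\sqrt{d/T}$ | $\sqrt{d/T}$ |
| norm-bounded, $D\asymp\delta^{-2}$ | $T^{-1/2}$ | $T^{-(1+\kappa)/4}$ | $T^{-1/4}$ |
| $D\asymp\delta^{-p}$ | $T^{-\min\{\frac12,\frac1p\}}$ | $T^{-\min\{\frac12,\frac1p,\frac{1+\kappa}{2+p}\}}$ | $T^{-\frac1{2+p}}$ |

In the last row, the function in (4) is piecewise a power of $\delta$. It therefore suffices to check $\delta=1$, $T^{-1/(2+p)}$ and $T^{-1/p}$.

**Remark 4 (When bias matters).** By Theorem 1 and Theorem 2(a), smooth scalarization is as easy as a single reward for every $D$. In contrast, $T^{-1/(2+p)}$ is the rate of nonparametric regression. Meeting one constraint on each trajectory can be as hard as estimating a function from the class.

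**Remark 5 (Scope).** Our $\varepsilon_{\rm bias}$ replaces the transfer error, critic error and Fisher condition of [1], and we claim no implication between the two sets of assumptions. The lower bound is a worst case over classes with profile $D$, and it uses many recurrent classes. We do not claim tightness in $W$ or $\tau$.

The tree can be exponentially large. For norm-bounded linear classes it is unnecessary.

**Proposition 1 (Efficient version).** *Let Assumptions 1 and 2 hold. Let $w_\theta=\langle\theta,\phi\rangle\in[0,1]$, where $\|\phi(s,a)\|_2\le1$ and $\theta$ ranges over a closed convex subset of the Euclidean ball of radius $B\in[2,\sqrt T]$. Replace the tree by projected gradient ascent on $\theta\mapsto\hat\Phi_L(w_\theta)$ with step size $\alpha$, where*
$$L=\max\{0,\lfloor\log_2(\sqrt K/B)\rfloor\},\qquad\sigma=2^{-L/2},\qquad\alpha=\frac{B\sigma}{\omega(\sigma)\sqrt K}.$$
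*Then Theorem 1 holds with $\mathcal R_\omega(T)$ replaced by $\sigma_T\,\omega(\sigma_T)$, where $\sigma_T=(B^2/T)^{1/4}$. Up to logarithms, this rate is optimal among such classes when the dimension is unrestricted.*

## 6 Proof outline for Theorem 1

We analyze the run with $2\tau\ell\le H<4\tau\ell$. If there is no such run, then $\tau\gtrsim T$, and the bound is trivial because gaps are at most 1. For this $H$,
$$H\ge4\tau,\qquad2^{-\lfloor(H-2)/\tau\rfloor}\le1/T,\qquad\sum_{t\ge H-2}2^{-\lfloor t/\tau\rfloor}\le2\tau/T.\tag{5}$$
The lemmas below are proved in the appendix. All weight functions in them take values in $[0,1]$.

**Step 1. Reduction to online concave maximization.**

**Lemma 1 (Model).** *For every stationary $\pi$ and all $w,w'$:*

*(a) $\Phi^\pi$ is concave, and $\Phi^{\pi_w}(w)=0$;*

*(b) $|\Phi^\pi(w)-\Phi^\pi(w')|\le\min\{\|w-w'\|,\ \mathbb E_{\bar\mu}|w-w'|+2/T\}$;*

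*(c) $F(\pi^*)-F(\pi)\le2HW\,\Phi^\pi(w)+4\tau\|\mu^{\pi^*}-Ww\mu^0\|_1$.*

**Step 2. Estimator analysis.**

**Lemma 2 (Utility estimate).** *Let $\tau'=\lceil\tau/h\rceil$. From any initial state $s$, we have $|\mathbb E\hat U_h-U^\pi(s)|\lesssim\tau'/\sqrt T$ and $\mathbb E\hat U_h^2\lesssim\tau'^2$.*

The next lemma is the source of the rate. The errors at two nearby weight functions largely cancel, leaving a mixed second difference of $f$.

**Lemma 3 (Increments).** *Let $\|w-w'\|\le\delta\le1$, $0\le L\le\ell$ and $\sigma=2^{-L/2}$. Then $\Delta=\hat\Phi_L(w)-\hat\Phi_L(w')$ satisfies*
$$\big|\mathbb E\Delta-[\Phi^\pi(w)-\Phi^\pi(w')]\big|\lesssim\Psi(\delta,\sigma),\qquad\mathbb E\Delta^2\lesssim\Psi(\delta,\sigma)^2/\sigma^2.$$

**Step 3. Tree analysis.** Write $\Phi_k=\Phi^{\pi_k}$ and $e_i=\sqrt{D(\delta_i/8)/K}$.

**Lemma 4 (One node).** *Given the pilot, every node $b$ at depth $i-1$ and every child $c$ of $b$ satisfy*
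$$\frac1K\sum_k\mathbb E\big[\Phi_k(w_k^c)-\Phi_k(w_k^b)\big]\lesssim\Psi(\delta_i,e_i).$$

**Lemma 5 (Approximation).** *For each $w^*\in\mathcal W$ there is a leaf, determined by the pilot, whose anchor $u$ satisfies*
$$\mathbb E\,\mathbb E_{\bar\mu}|u-w^*|\lesssim\frac1T+\sum_{i\le\ell}\Psi(\delta_i,e_i).$$

**Step 4. Global convergence.** Fix $w^*\in\mathcal W$. Sum Lemma 4 along the path from the root to the leaf of Lemma 5. The sum telescopes, and $\Phi_k(w_k)=0$. Together with Lemma 1(b), this gives
$$\frac1K\sum_k\mathbb E\,\Phi_k(w^*)\lesssim\frac1T+\sum_{i\le\ell}\Psi(\delta_i,e_i)\lesssim\sqrt H\,\mathcal R_\omega(T),\tag{6}$$
since $\Psi(\delta_i,e_i)\le8\sqrt H\,\Psi\big(\delta_i/8,\sqrt{D(\delta_i/8)/T}\big)$. Apply Lemma 1(c) and take the infimum over $w^*$. A uniform iterate of this run then satisfies the claimed bound.

By Lemma 2, each run's score estimates its value $\frac1K\sum_kF(\pi_k)$ with mean squared error $\lesssim\tau^2/T$. Selecting the best score loses at most twice the largest of the $\ell$ errors. In expectation this is $\lesssim\tau/\sqrt T\le\tau\mathcal R_\omega(T)$.

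Each run, including its score, uses $\mathcal O(T\ell)$ expected samples. This proves Theorem 1. ∎

## 7 Conclusions

In multichain average-reward RL, the statistical price of concave scalarization is given by (4). MLMC attains this rate when its truncation is matched to each scale of the function class. Open questions include the optimal dependence on $W$ and $\tau$, efficient algorithms for nonlinear classes, and whether ergodicity permits faster nonparametric rates for a single stationary policy.

## Appendix A. Pseudocode

For each $H\in\{2,4,\dots,2^\ell\}$:

1. Draw the pilot pairs, and build the nets and the tree.
2. For $k=1,\dots,K$:
   - compute all outputs from the leaves upward;
   - collect the two trajectories of (3) with $\pi=\pi_{w_k}$;
   - update the distribution at every internal node.
3. Score the run with $T$ copies of $\hat U_1$.

Return a uniform iterate of the run with the best score.

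## Appendix B. Proof of Lemma 1: Analysis of the model

Within a class, the total variation distance after $t$ steps is at most $2^{-\lfloor t/\tau\rfloor}$. The same quantity bounds the probability of being in $\mathcal S_0$ at time $t$. Hence $\|A^\pi\|\le1+2\tau\le3\tau$, and $\mu^0$ has mass at most $2\tau$ on $\mathcal S_0\times\mathcal A$. Also $|\Gamma^\pi|\le1$, because $f$ varies by at most 1 on $[0,1]^M$.

**(a)** Each $y_z$ is affine, so $\Phi^\pi$ is concave. Both $A^\pi(s,\cdot)$ and $\Gamma^\pi(s,\cdot)$ have mean zero under $\pi(\cdot|s)$. Since $\pi_0(\cdot|s)w(s,\cdot)$ is a multiple of $\pi_w(\cdot|s)$, every term of $\Phi^{\pi_w}(w)$ vanishes.

**(b)** By (2) and (5), the difference is at most $\sum\tilde\mu\,|w-w'|$, where $\tilde\mu=\mu^0/(2H)$ on $\mathcal S_0\times\mathcal A$ and $\tilde\mu=\mu^0/2$ elsewhere. This measure has mass at most 1, which gives the first bound.

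The times $t<H$ account for all but $2\tau/T$ of the transient occupancy. The law at time $2H$ is within $2/T$ of $\sum_zq^0(z)\nu_z^0$ in total variation, using $H$ steps for absorption and $H$ for mixing. Thus $\sum\tilde\mu\psi\le\mathbb E_{\bar\mu}\psi+2/T$ for every $\psi$ with values in $[0,1]$, which gives the second bound.

**(c)** Telescoping $U^\pi$ along a trajectory of $\pi^*$ gives
$$F(\pi^*)-F(\pi)=\sum_{s,a}\mu^{\pi^*}\Gamma^\pi+\sum_zq^{\pi^*}(z)\big[f(J_z^{\pi^*})-f(J_z^\pi)\big].$$
Write $y_z=y_z(w)$, $\lambda_z=\nabla f(y_z)$ and
$$c_z=f(y_z)+\langle\lambda_z,J_z^\pi-y_z\rangle-f(J_z^\pi).$$
Then $0\le c_z\le2\|y_z-J_z^\pi\|\le1$. The standard performance difference identity states that $J_z^{\pi^*}-J_z^\pi=\mathbb E_{\nu_z^{\pi^*}}A^\pi$. By concavity,
$$f(J_z^{\pi^*})-f(J_z^\pi)\le\mathbb E_{\nu_z^{\pi^*}}\big[c_z+\langle\lambda_z,A^\pi\rangle\big].$$
So the gap is at most $\sum\mu^{\pi^*}\psi$, where $\psi=\Gamma^\pi$ on $\mathcal S_0$ and $\psi=c_z+\langle\lambda_z,A^\pi\rangle$ on $\mathcal S_z$. Since $|\psi|\le4\tau$, replacing $\mu^{\pi^*}$ by $Ww\mu^0$ costs at most the stated error term.

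Finally, $w\le1\le2H$ and $c_z\ge0$ give
$$\mathbb E_{\nu_z^0}[w\psi]\le2H\big(c_z+\langle\lambda_z,y_z-J_z^\pi\rangle\big)=2H\big[f(y_z)-f(J_z^\pi)\big].$$
Hence $\sum\mu^0w\psi\le2H\Phi^\pi(w)$. ∎

## Appendix C. Proofs of Lemmas 2 and 3: Analysis of the estimators

**Proof of Lemma 2.** Index time by the records. The recorded chain has kernel $P_\pi^h$ and satisfies the bounds of Assumption 1 with $\tau'$. The number $N_0$ of records in $\mathcal S_0$ therefore has $\mathbb EN_0^2=\mathcal O(\tau'^2)$.

On $\mathcal S_z$, define $\varphi=\sum_{t\ge0}(P_\pi^{ht}r_\pi-J_z^\pi)$, where $r_\pi$ is the mean reward under $\pi$. Then $\|\varphi\|\le2\tau'$. For $s_t\in\mathcal S_z$, the vector
$$r_t-J_z^\pi-\varphi(s_t)+\varphi(s_{t+1})$$
is a martingale difference of norm at most $5\tau'$.

Thus $n(\bar r_n-J_\infty)$ is a martingale plus a remainder of norm at most $N_0+4\tau'$. By Lemma 6(b), $\mathbb E\|\bar r_n-J_\infty\|^2\lesssim\tau'^2/n$. Since $f$ is 1-Lipschitz, both claims follow from Lemma 6(a). ∎

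**Proof of Lemma 3.** For all $x,u,v\in\mathbb R^M$,
$$|f(x+u+v)-f(x+u)-f(x+v)+f(x)|\le2\Psi(\|u\|,\|v\|).\tag{7}$$
Indeed, the expression equals $\int_0^1\langle\nabla f(x+v+tu)-\nabla f(x+tu),u\rangle\,dt$, and it is symmetric in $u$ and $v$.

*Block averages.* Condition on the first trajectory being in $\mathcal S_z$ after its initial $H$ steps. In each block, given the past and $(s,a)$, the mean of $2H\xi\bar R$ is the sum of the first $H$ terms of $A^\pi(s,a)$. By (5), given the earlier blocks:

- the omitted terms have total norm at most $2\tau/T$;
- the law of $(s,a)$ is within $1/T$ of $\nu_z^0$;
- the mean of $X$ is within $1/T$ of $J_z^\pi$.

Put $x=y_z(w')$ and $u=y_z(w)-y_z(w')$, so that $\|u\|\le\delta$. The conditional mean of $Y(w')$ is within $3/T$ of $x$, and that of $Y(w)-Y(w')$ is within $2\delta/T$ of $u$. These variables are bounded by $2$ and $\delta$ respectively. Define
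$$v=\bar Y_n(w')-x,\qquad v'=\bar Y_n(w)-\bar Y_n(w')-u.$$
For $n\le2^\ell$, Lemma 6(b) gives $\mathbb E\|v\|^2\lesssim1/n$ and $\mathbb E\|v'\|^2\lesssim\delta^2/n$.

*Nonlinear term.* Let $Z_n=f(\bar Y_n(w))-f(\bar Y_n(w'))$ and $Z_\infty=f(x+u)-f(x)$. By (7),
$$|Z_n-Z_\infty|\le\|v'\|+2\Psi(\delta,\|v\|)\le\|v'\|+2(1+\sqrt n\|v\|)\,\Psi(\delta,n^{-1/2}).$$
With probability at most $1/T$, the trajectory is still in $\mathcal S_0$ after $H$ steps. Set $Z_\infty=0$ on that event. Since $|Z_n|\le\delta$ always, we obtain without conditioning
$$\mathbb E|Z_n-Z_\infty|^2\lesssim\Psi(\delta,n^{-1/2})^2.$$
Moreover, $\mathbb EZ_\infty$ is within $\delta/T$ of the increment of the first sum in (2).

For $n\le2^L$ we have $n\Psi(\delta,n^{-1/2})^2\le\Psi(\delta,\sigma)^2/\sigma^2$. Lemma 6(a) now gives both bounds for $\mathrm{ML}_L(Z)$.

*Linear term.* Apply Lemma 2 with $\tau'=1$, together with (5). The variable $\xi'\hat U_H\,(w-w')(s',a')$ has second moment $\lesssim\delta^2$. Its mean differs from $\frac1{2H}\sum\mu^0(w-w')\Gamma^\pi$ by $\lesssim\delta/\sqrt T$. Both terms are absorbed, because $\delta/\sqrt{2T}\le\delta\sigma\le\Psi(\delta,\sigma)$. ∎

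## Appendix D. Proofs of Lemmas 4 and 5: Analysis of the tree

**Proof of Lemma 4.** Every leaf below $b$ has an anchor within $\sum_{j\ge i}9\delta_j\le18\delta_i$ of the anchor of $b$. Outputs are convex combinations of these anchors, so $\|w_k^c-w_k^b\|\le\min\{1,36\delta_i\}$.

By Lemma 6(c), $\Lambda_i\lesssim D(\delta_i/8)$. It therefore suffices to prove the bound $\Psi(\delta_i,\sqrt{\Lambda_i/K})$. If $\Lambda_i>K$, this equals $\delta_i$, and Lemma 1(b) applies.

Otherwise $\Lambda_i/K\le\sigma_i^2\le2\Lambda_i/K$. The outputs are determined before round $k$ draws its samples, so Lemma 3 applies given the past. Clipping a number $x$ to $[-1,1]$ changes it by at most $x^2$. By the choice of $\eta_i$, every child $c'$ satisfies
$$\mathbb E_kG_k(c')^2\lesssim\sigma_i^2,\qquad\Big|\mathbb E_kG_k(c')-\eta_i\big[\Phi_k(w_k^{c'})-\Phi_k(w_k^b)\big]\Big|\lesssim\sigma_i^2.$$

Using $e^x\le1+x+x^2$ on $[-1,1]$, the exponential-weights potential gives
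$$\sum_kG_k(c)\le\ln|\mathcal V_i|+\sum_k\sum_{c'}p_k(c')\big[G_k(c')+G_k(c')^2\big].$$
Concavity gives $\sum_{c'}p_k(c')\Phi_k(w_k^{c'})\le\Phi_k(w_k^b)$. Taking expectations and dividing by $\eta_iK$, we get
$$\frac1K\sum_k\mathbb E\big[\Phi_k(w_k^c)-\Phi_k(w_k^b)\big]\lesssim\frac{\Lambda_i/K+\sigma_i^2}{\eta_i}\le2\Psi(\delta_i,\sigma_i).\qquad∎$$

**Proof of Lemma 5.** Choose $v_i\in\mathcal V_i$ within $\delta_i$ of $w^*$ on the pilot, and let $E_i=\{|v_i-w^*|>3\delta_i\}$. With $N$ as in Lemma 6(c), we claim that
$$\mathbb P\big(\bar\mu(E_i)>t\big)\le2N(\delta_i,2K)\,2^{-Kt/2}\qquad(t\ge8/K).$$

Draw an independent second sample of size $K$. If $\bar\mu(E_i)>t$, Chebyshev's inequality shows that at least $Kt/2$ of its points lie in $E_i$ with probability at least $1/2$. Take a $\delta_i$-net on the union of the two samples. Some net element is then within $2\delta_i$ of $w^*$ on the whole pilot, and farther than $2\delta_i$ at $Kt/2$ or more points of the second sample.

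Now swap corresponding points of the two samples independently at random. This preserves both their law and the net. For a fixed net element, the stated pattern has probability at most $2^{-Kt/2}$. A union bound proves the claim, and integrating it gives $\mathbb E\bar\mu(E_i)\lesssim\min\{1,e_i^2\}$.

Let $u_i$ be the anchor of $(v_1,\dots,v_i)$. Outside $E_1\cup\dots\cup E_i$, consecutive functions satisfy $|v_j-v_{j-1}|\le9\delta_j$ for $2\le j\le i$. By induction, $u_i=v_i$ there. At a point whose first exceptional set is $E_i$,
$$|u_\ell-w^*|\le|u_\ell-u_{i-1}|+|u_{i-1}-w^*|\le18\delta_i+6\delta_i.$$
Thus $|u_\ell-w^*|\le3/T+24\sum_i\delta_i\mathbf 1_{E_i}$. Take expectations and use $\delta_i\min\{1,e_i^2\}\le\Psi(\delta_i,e_i)$. ∎

## Appendix E. Proof of Corollary 1

Take any stationary $\pi$. In each class with $g(J_z^\pi)=-v<0$, mix $\nu_z^\pi$ with the stationary law of the strictly feasible policy, giving the latter weight $v/(v+\beta)$. The mixture is the stationary law of the policy obtained by conditioning on the state. Its mean reward is feasible by concavity, and lies within $v/\beta$ of $J_z^\pi$.

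These changes leave $q^\pi$ intact. Hence $F(\pi)\le F(\pi^*)+V(\pi)/\beta$, and so
$$F(\pi^*)-F(\pi)+\tfrac2\beta V(\pi)\ \ge\ \max\big\{[F(\pi^*)-F(\pi)]_+,\ V(\pi)/\beta\big\}.$$
The penalized utility is concave and 1-Lipschitz. By Theorem 1, the left side at $\pi=\hat\pi$ has expectation at most $3\mathcal E_{\rm Lip}/\beta$. ∎

## Appendix F. Proof of Theorem 2

Choose $\delta$ attaining at least half of the supremum in (4), and set
$$m=D(\delta),\quad e=\min\{1,\sqrt{m/T}\},\quad b=\max\{\delta,e\},\quad h=\frac b{16},\quad q=\frac\delta{2b},\quad\gamma=\frac eb,\quad n=\Big\lceil\frac{16T}\gamma\Big\rceil.$$

**The MDPs.** The actions are $\pm1$, and $\pi_0$ is uniform. The initial state is transient. All other states are absorbing: a *good* state, a *bad* state, and *test* states $(i,j)$ for $i\le m$ and $j\le n$. From the initial state:

- action $+1$ leads to a uniform test state with probability $q$, and to the good state otherwise;
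- action $-1$ leads to a uniform test state with probability $1/2$, and to the bad state otherwise.

Draw $v$ uniformly from $\{\pm1\}^m$. Given $v$, draw independent signs $\chi_{ij}$ with mean $\gamma v_i$. Rewards are Bernoulli with mean $\frac12+\frac y8$. Here $y=a-h\chi_{ij}$ at $(i,j)$, $y=a$ at the good state, $y=-1$ at the bad state, and $y=0$ at the initial state. We bound the gap on average over $(v,\chi)$.

**The utility.** Let $\psi(y)=y^2/h$ for $|y|\le h/2$, and $\psi(y)=|y|-h/4$ otherwise. Put
$$f\big(\tfrac12+\tfrac y8\big)=-\tfrac{\omega(h)}{64}\,\psi(y).$$
Then $f$ is concave and $|f'|\le1$. Also $|f'(x+t)-f'(x)|\le\omega(h)\min\{\frac14,\frac{2t}h\}\le2\omega(t)$ for $t>0$, so Assumption 2 holds. Call $\mathbb E_\pi\psi(8J_\infty-4)$ the *loss* of $\pi$.

**The comparators.** Let $x^*\in[0,h]$ minimize $\mathbb E\psi(x-h\chi)$, where $\chi$ is a sign with mean $\gamma$. The policy $\pi_v$ plays $+1$ initially, has mean action $v_ix^*$ at $(i,j)$, and is uniform elsewhere. Comparing $x^*$ with $h/2$ shows that its average loss is at most
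$$q\big(\tfrac34h-\tfrac12\gamma h\big).\tag{8}$$

Let $w_v=\mu^{\pi_v}/(2\mu^0)$ and $\mathcal W=\{w_v\}_v$. Outside the test states, $w_v$ takes values in $\{0,1\}$ and does not depend on $v$. At test states,
$$w_v((i,j),a)=\frac{2q}{2q+1}(1+av_ix^*)\in[0,1].$$
This varies with $v$ by at most $4qx^*\le2\delta$. So no point is shattered at scales above $\delta$, and at most $\log_2|\mathcal W|\le m$ points are shattered at any scale. Assumption 3 holds, and $\varepsilon_{\rm bias}=0$ with $W=2$.

**The learner's loss.** Let $\bar x_{ij}$ be the mean action of $\hat\pi$ at $(i,j)$, clipped to $[-h,h]$. The loss at that state is at least $\frac34h-\chi_{ij}\bar x_{ij}$. After initial action $+1$, the loss is therefore at least
$$q\Big(\tfrac34h-\frac1{mn}\sum_{i,j}\chi_{ij}\bar x_{ij}\Big).\tag{9}$$
After initial action $-1$, it is at least $\psi(1)/2\ge\frac74qh$. So (9) is a lower bound for every policy.

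**The information bound.** Let $\mathbb P_v$ be the law of the transcript given $v$, with $\chi$ averaged out. Let $v^{(i)}$ be $v$ with coordinate $i$ flipped.

Fix a partial transcript, and let $t\in(-1,1)$ be the posterior mean of $\chi_{ij}$ under a uniform prior. Its posterior mean under $\mathbb P_v$ is $(t+\gamma v_i)/(1+\gamma v_it)$. Flipping $v_i$ changes this by
$$\frac{2\gamma(1-t^2)}{1-\gamma^2t^2}\le2\gamma.$$
Hence the predictive reward mean changes by at most $\gamma h/4$ at the states $(i,\cdot)$, and is unchanged elsewhere.

All means lie in $[\frac14,\frac34]$, where the Bernoulli KL divergence is at most $\frac{16}3$ times the squared difference. Let $T_i$ count the samples taken at the states $(i,\cdot)$. The chain rule gives
$$\mathrm{KL}(\mathbb P_v\,\|\,\mathbb P_{v^{(i)}})\le\tfrac13\gamma^2h^2\,\mathbb E_vT_i.$$
Since $\gamma h=e/16$ and $e^2T\le m$, the inequalities of Pinsker and Jensen yield
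$$\frac1m\sum_i\mathbb E\,\mathrm{TV}(\mathbb P_v,\mathbb P_{v^{(i)}})\le\sqrt{\frac{\gamma^2h^2T}{6m}}\le\frac18.\tag{10}$$
It follows that $\frac1{mn}\sum_{i,j}\mathbb E[v_i\bar x_{ij}]\le h/8$.

Given $v$ and the transcript, $\chi_{ij}$ has mean $\gamma v_i$ unless $(i,j)$ was sampled. At most $T$ states are sampled in expectation. Therefore
$$\frac1{mn}\sum_{i,j}\mathbb E[\chi_{ij}\bar x_{ij}]\le\frac{\gamma h}8+\frac{2hT}{mn}\le\frac{\gamma h}4.$$
By (8) and (9), the average excess loss is at least $q\gamma h/4$. Since $\omega(h)\ge\omega(b)/16$, the average gap is at least
$$\frac{\omega(h)}{64}\cdot\frac{q\gamma h}4\ge2^{-17}\,\frac{\delta e\,\omega(b)}b=2^{-17}\,\Psi(\delta,e)\ge2^{-18}\,\mathcal R_\omega(T).$$
Some member of the family has a gap at least this large.

**Parts (b) and (c).** Choose $\delta$ for $\omega\equiv1$. Keep $m$, but replace both $\delta$ and $e$ by $\min\{\delta,e\}$ in the other parameters. Assumption 3 and (10) still hold. Now $\gamma=1$, $q=1/2$ and $x^*=h$, so $\pi_v$ attains $J_\infty=1/2$ almost surely. Since $|y|\ge\psi(y)$, the learner satisfies, on average,
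$$\mathbb E|J_\infty-\tfrac12|\ge qh/32=\min\{\delta,e\}/1024.$$

For (b), use the reward vector $(r,1-r)$, whose max-min utility is $\frac12-|J_\infty-\frac12|$. For (c), note that $\frac12-x+2[x-\frac12]_+=|x-\frac12|$, and that action $-1$ gives $g\ge\frac1{10}$ in every class. In both cases $\pi_v$ is optimal.

**Part (a).** Choose $\delta$ for the smooth modulus, and use the same transitions with $q=\delta/2$ and $x^*=1$. The earlier check of Assumption 3 applies. Let the mean reward be $\frac12+av_ie/32$ at $(i,j)$, $\frac12$ at the good state and $\frac14$ at the bad state.

Initial action $-1$ is always worse than $+1$, and $\pi_v$ is optimal. Each sample at $(i,\cdot)$ contributes at most $e^2/48$ to the KL divergence. The average distance in (10) is then at most $96^{-1/2}\le\frac18$. So the average gap is at least $\frac78\,qe/32$, a constant multiple of $\delta e=\Psi(\delta,e)$. ∎

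## Appendix G. Proof of Proposition 1

Consider the run of Section 6. If $K<B^2$, the bound is trivial. Otherwise $B/\sqrt K\le\sigma^2\le2B/\sqrt K$. We differentiate with the samples held fixed.

*Variance.* Let $\bar D_n$ and $D_z$ be the Jacobians of $\bar Y_n(w_\theta)$ and $y=y_z(w_\theta)$ in $\theta$. Since $\|\bar D_n^\top\lambda\|_2\le\|\lambda\|_1$,
$$\|\bar D_n^\top\nabla f(\bar Y_n)-D_z^\top\nabla f(y)\|_2\le2\omega(\|\bar Y_n-y\|)+\|(\bar D_n-D_z)^\top\nabla f(y)\|_2.$$
By the block estimates of Appendix C, the last vector is an average of bounded martingale differences plus $\mathcal O(1/T)$. The right side therefore has mean square $\lesssim\omega(n^{-1/2})^2$. Failure to leave $\mathcal S_0$ adds $\mathcal O(1/T)$. By Lemma 6(a), the gradient estimate $\hat g_k$ satisfies $\mathbb E\|\hat g_k\|_2^2\lesssim\omega(\sigma)^2/\sigma^2$.

*Bias.* By Lemma 6(a), the function $\theta\mapsto\mathbb E_k\hat\Phi_L(w_\theta)$ is concave and has supergradient $\mathbb E_k\hat g_k$ at $\theta_k$. With $v=\bar Y_{2^L}-y$,
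$$|f(y+v)-f(y)-\langle\nabla f(y),v\rangle|\le2\|v\|\,\omega(\|v\|)\le2\omega(\sigma)\big(\|v\|+\|v\|^2/\sigma\big),$$
and the linear term has mean $\mathcal O(1/T)$. Using Lemma 2 for the second term of (3), we see that $\mathbb E_k\hat\Phi_L-\Phi_k$ is constant in $w$ up to an error $\lesssim\sigma\omega(\sigma)+T^{-1/2}\lesssim\sigma\omega(\sigma)$.

*Convergence.* The standard projected-gradient inequality gives, for every admissible $\theta^*$,
$$\frac1K\sum_k\mathbb E\,\Phi_k(w_{\theta^*})\lesssim\frac{B^2}{\alpha K}+\alpha\frac{\omega(\sigma)^2}{\sigma^2}+\sigma\omega(\sigma)\lesssim\sigma\omega(\sigma)\lesssim\sqrt H\,\sigma_T\omega(\sigma_T).$$
This replaces (6), and the rest of Step 4 is unchanged.

*Optimality.* Use the construction of Appendix F with $\delta=\sigma_T$ and $m=\lceil B^2/\delta^2\rceil$, so that $e\ge\delta$. Its weights are $\bar w+\epsilon av_i$ at the test states and $\bar w$ elsewhere, for a fixed function $\bar w$ and some $\epsilon\le\delta/16$.

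These weights are linear in the features $\phi=(\bar w,a\mathbf e_i)/\sqrt2$, where the second part is zero outside the test states. The parameters are $\theta_v=\sqrt2(1,\epsilon v)$, and $\|\theta_v\|_2^2\le2+B^2/64\le B^2$. Their convex hull is therefore an admissible class, on which the gap is at least $2^{-17}\sigma_T\omega(\sigma_T)$. ∎

## Appendix H. Technical lemmas

**Lemma 6.** *(a) For a sequence $(Z_n)$ of scalars or Euclidean vectors independent of $Q$, we have $\mathbb E\,\mathrm{ML}_L(Z)=\mathbb EZ_{2^L}$ and*
$$\mathbb E\|\mathrm{ML}_L(Z)\|_2^2\le(L+1)\Big(\mathbb E\|Z_1\|_2^2+\sum_{j=1}^L2^j\,\mathbb E\|Z_{2^j}-Z_{2^{j-1}}\|_2^2\Big).$$

*(b) If $X_1,\dots,X_n\in\mathbb R^M$ are martingale differences with $\|X_t\|\le a$, then*
$$\mathbb E\Big\|\frac1n\sum_tX_t\Big\|^2\le\frac{Ca^2\ln(2M)}n.$$

*(c) Let $N(\delta,n)$ be the largest, over sets of $n$ points, of the minimal size of a maximum-norm $\delta$-net of $\mathcal W$ on those points, with centers in $\mathcal W$. Under Assumption 3,*
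$$\ln N(\delta,n)\le C\,D(\delta/8)\ln^2(2n/\delta).$$

*Proof.* Part (a) follows from $\mathbb P(Q\ge j)=2^{-j}$, telescoping and the Cauchy–Schwarz inequality. Part (b) follows by integrating the Azuma–Hoeffding bound after a union bound over coordinates. Part (c) is the covering theorem of [18], applied at radius $\delta/2$ so that the centers can be moved into $\mathcal W$. ∎
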